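# Optimal Linear Unequal Error Protection for Federated Learning over Erasure Channels: Distortion Analysis and Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The digits of a quantized gradient differ in importance, which suggests sending them with unequal error protection (UEP). We determine how much linear codes can gain from UEP on an erasure channel. First, we bound the geometrically weighted sum of Bhattacharyya parameters of every linear code by the solution of a discrete Fisher–KPP recursion. The bound holds at every block length $N$ and is attained over large fields. Second, above the critical rate, we find the least mean square error of linear codes, including binary ones, up to a constant factor. It is $\Theta(N^{-3\gamma/2}e^{-NE})$ with explicit $E$ and $\gamma$, whereas the best separate quantizer and channel code give $\Theta(N^{-\gamma/2}e^{-NE})$. Linear UEP therefore gains exactly a factor $\Theta(N^\gamma)$, and a rateless staircase code attains this gain. Third, we find the error exponent region of linear codes with any number of importance classes, again above the critical rate.

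## I. Introduction

In federated learning (FL), the server updates its model with gradients that have passed through a quantizer and a noisy link. The mean square error of these gradients enters the convergence bound directly. Xiao, Kang and Liu [1] argued that separate source and channel coding is inadequate here, since a gradient is a single source symbol whose digits have different weights. They assigned the digits to the synthesized channels of a polar code and minimized a geometrically weighted sum of Bhattacharyya parameters.

Earlier work falls into two groups. The first studies UEP codes and their error exponents [2]–[4]. The second studies the transmission of one real vector through $N$ channel uses. Hochwald and Zeger [5] analyzed quantization followed by block coding. Como, Fagnani and Zampieri [6], whose setting is closest to ours, obtained exponentially small distortion on the binary erasure channel (BEC) with random convolutional codes. Merhav [7] bounded the distortion exponent of general discrete channels. The converse and achievability exponents in [6], [7] do not meet. Weinberger and Merhav [8] suggested that UEP might improve on separation, and superposition schemes were studied in [9].

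These results leave two questions open. They do not identify the best linear code for the criterion of [1], and they do not say how much that code gains over equal error protection (EEP).

This paper answers both questions by reducing every linear code to a retransmission game in which the least significant digit is served first. We solve the game exactly and construct codes that match its value. Our UEP converses concern linear encoders with arbitrary decoders, a class that contains polar and LDPC codes. Over a fixed field, the matching constructions require a rate above the critical rate. On the BEC this holds when enough gradient components are encoded together.

## II. System Model

A user cuts its gradient into blocks of $d$ components and spends $N$ channel uses on each block. After rescaling, a block $g$ is uniform on $[0,1]^d$. Any density bounded above and below gives the same distortions up to constant factors.

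**Quantization:** Let $Q$ be a prime power. Expand each component in base $Q$ and identify the digit values with $\mathbb F_Q$. Let $u_{(h-1)d+i}$ be the $h$-th digit of component $i$, and put $a=Q^{2/d}$. The squared-error weight of $u_j$ is then of order $a^{-j}$.

**Linear Encoding:** The user sends $uG\in\mathbb F_Q^N$, where $G$ has finitely many nonzero rows. The matrix may be random, provided it is independent of $g$ and of the channel, and is known to the server.

**Erasure Channel:** Symbols are erased independently with probability $\epsilon\in(0,1)$. We write $p=1-\epsilon$, and $S$ for the set of received positions. The case $Q=2$ is the BEC.

**Reconstruction:** The server forms any estimate $\tilde g$, with distortion $\frac1d\mathsf E\|\tilde g-g\|^2$. Its infimum over linear encoders and all decoders is $D_{\rm lin}(N)$.

**Separated Benchmark:** A separated scheme consists of any quantizer with $M\ge2$ points and any block code and decoder for $M$ messages, linear or not. Points are assigned to messages by a uniformly random permutation known at both ends, so all points are protected equally. The server outputs the point assigned to the decoded message. The infimum of the distortion is $D_{\rm sep}(N)$.

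For $0<r<p$, define
$$E_{\rm sp}(r)=r\ln\frac rp+(1-r)\ln\frac{1-r}{\epsilon},\qquad \theta(r)=-E_{\rm sp}'(r)=\ln\frac{p(1-r)}{\epsilon r}.$$
Let $\mathsf P_r$ denote independent trials with success probability $r$. A sequence $s$ of $\ell$ trials with $T$ successes satisfies
$$\mathsf P_p(s)=\mathsf P_r(s)\exp\{-\ell E_{\rm sp}(r)+\theta(r)(T-r\ell)\}.\tag{1}$$
For $\sigma>0$, let $R(\sigma)$ be the unique root in $(0,p)$ of $E_{\rm sp}(r)=\sigma r$. We abbreviate
$$R=R(\ln a),\quad \theta=\theta(R),\quad \lambda=\theta+\ln a,\quad \gamma=\frac{\ln a}{\lambda},\quad \kappa=\frac3{2\lambda}.$$
The critical rate is $R_{\rm cr}=p/(p+Q\epsilon)$, where $\theta(R_{\rm cr})=\ln Q$. Positive constants $c,C$ do not depend on $N$ or on the code.

## III. Proposed Staircase Code Based Scheme

### A. Bhattacharyya parameters and distortion

Let $\mathcal E_j$ be the event that $(vG)_S=0$ for some finitely supported $v$ whose first nonzero entry is at position $j$. Put $Z_j=\Pr(\mathcal E_j)$. This is the erasure probability, and hence the Bhattacharyya parameter, of the synthesized channel from $u_j$ to the received word and $u_1,\dots,u_{j-1}$.

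**Lemma 1.** The least distortion $D(G)$ of a linear encoder satisfies
$$c\sum_{j\ge1}a^{-j}Z_j\le D(G)\le Q^2\sum_{j\ge1}a^{-j}Z_j .$$
One decoder attains the upper bound for every fixed $g$.

*Proof.* Fix $G$ and $S$, and let $J$ be the least $j$ for which $\mathcal E_j$ occurs. The received word determines $u_1,\dots,u_{J-1}$, hence $\lceil J/d\rceil-1$ digits of each component. The squared error per component is therefore at most $Q^2a^{-J}$.

Conversely, let $v$ witness $\mathcal E_J$, and let $g'$ have digits $u+v$. Then $g'$ is uniform and produces the same received word as $g$, so
$$\mathsf E\|\tilde g-g\|^2=\mathsf E\|\tilde g-g'\|^2\ge\tfrac14\mathsf E\|g-g'\|^2 .$$
In the component containing $u_J$, the difference $g-g'$ is a sum of independent centered terms. One of them has absolute value at least $Q^{-\lceil J/d\rceil}$. The conditional distortion is thus at least $ca^{-J}$. Finally, $\sum_ja^{-j}\mathbf 1_{\mathcal E_j}$ lies between $a^{-J}$ and $a^{1-J}/(a-1)$. ∎

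The lower bound also covers the unbiased rounding to $Q^n$ levels used in [1]. The law of its index is at least $2^{-d}$ times the uniform law. Its squared rounding error is $O(Q^{-2n})$, and no decoder has distortion below $cQ^{-2n}$. Using the same decoder with truncation therefore increases the distortion by at most a constant factor.

### B. Joint design of quantization and channel coding

Define
$$\beta(n)=Rn+\kappa\ln(n+1),\qquad b_n=\lfloor\beta(n)\rfloor.$$
The $n$-th transmitted symbol is
$$X_n=\sum_{j\le b_n}G_{jn}u_j,\tag{2}$$
where the coefficients are independent and uniform in $\mathbb F_Q$. We call (2) a staircase code. It does not depend on $N$, so transmission may stop at any time. Gaussian elimination decodes it in $O(N^3)$ operations.

Random causal codes of constant rate are well known [6], [10]. The new feature of (2) is the logarithmic term in $\beta$.

## IV. Distortion Analysis

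The achievability statements in this section use the following assumption.

**Assumption 1.** $R>R_{\rm cr}$, or equivalently $e^\theta<Q$.

Since $R\to p$ as $d\to\infty$, this holds for every $\epsilon$ and $Q$ once $d$ is large enough.

Set $x_n(0)=0$ for $n\ge0$ and $x_0(j)=1$ for $j\ge1$. For $n,j\ge1$, let
$$x_n(j)=\min\{1,\ \epsilon\,x_{n-1}(j)+pa\,x_{n-1}(j-1)\},\tag{3}$$
and put $b_n^*=\max\{j:x_n(j)<1\}$.

**Theorem 1.** For any weight ratio $a>1$, every linear code of length $N$ over any finite field satisfies
$$\sum_{j\ge1}a^{-j}Z_j\ \ge\ \sum_{j\ge1}a^{-j}x_N(j).\tag{4}$$
If $Q>N4^N$, equality holds for a code whose $n$-th symbol combines the first $b_n^*$ digits.

**Theorem 2.** Fix $\epsilon,Q,d$, and let $\psi(N)=N^{-3\gamma/2}a^{-RN}$. Then $D_{\rm lin}(N)\ge c\,\psi(N)$. Under Assumption 1,
$$D_{\rm lin}(N)=\Theta\big(N^{-3\gamma/2}a^{-RN}\big),\qquad D_{\rm sep}(N)=\Theta\big(N^{-\gamma/2}a^{-RN}\big),$$
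and the random code (2) has distortion at most $C\psi(N)$ for every $N$ and every $g$.

*Remark 1.* Under Assumption 1, linear UEP has the same exponent $E=R\ln a$ as separation, but its distortion is smaller by the factor $\Theta(N^\gamma)$. On the BEC with $\epsilon=1/2$, the assumption means $d\ge9$. For $d=9$ we get $R\approx0.34$ and $\gamma\approx0.19$.

*Remark 2.* Equation (3) is a discrete Fisher–KPP equation. The coefficient $3/2$ in $\kappa$ is Bramson's correction to the position of a traveling front [11], [12]. The barrier arguments in Lemmas 5 and 6 follow those used for branching random walks [13].

*Remark 3.* Polar codes have distortion exponent zero, however the digits are assigned to their rows. A row of the polar transform whose binary index has $z$ zeros has weight $N2^{-z}$. The binary entropy of $0.227$ is below $0.773$, so at most $N^{0.773}$ rows have weight at least $N^{0.773}$. Some digit $j\le N^{0.773}+1$ therefore has a lighter row or is not sent, and $Z_j\ge\epsilon^{N^{0.773}}$. By Lemma 1, every decoder has distortion at least $\exp(-CN^{0.773})$.

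*Remark 4.* For $Q=4$ and large $d$, linearity over $\mathbb F_4$ cannot be dropped. Put $\sigma=(2\ln2)/d$, so that the exponent in Theorem 2 is $2\sigma R=E_{\rm sp}(R)$. Let $r_1=R(\sigma)>R$, and let $r_2<p$ solve $E_{\rm sp}(r_2)=\sigma(r_1+r_2)$. As in [4], block-code the leading $r_2N$ bits on the first bit of each symbol, and the next $r_1N$ bits on the second. Both rates exceed the binary critical rate for large $d$, so the distortion exponent is $\sigma(r_1+r_2)$. This exceeds $2\sigma R$: otherwise $r_2\ge R$, which gives $r_1+r_2>2R$, a contradiction.

*Proof of Theorems 1 and 2.* Consider a game with $k$ digits and a budget of $N$ independent trials. The digits are settled in the order $k,k-1,\dots,1$. At digit $j$, the player has two moves:

- give the digit up, which settles it at cost $a^{-j}$;
- spend a trial, if one remains, which settles the digit at no cost with probability $p$.

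A policy chooses the moves from the past outcomes. Put $\Phi_n(j)=\sum_{i=1}^ja^{-i}x_n(i)$.

**Lemma 2.** Every matrix $G$ whose rows beyond $k$ vanish induces a policy that gives up digit $j\le k$ exactly when $\mathcal E_j$ occurs.

**Lemma 3.** The least expected cost of the game is $\Phi_N(k)$. If $Q>N4^N$ and $k=b_N^*$, a code of the form in Theorem 1 has $\sum_{j\le k}a^{-j}Z_j=\Phi_N(k)$.

**Lemma 4.** Let $W_i$ be the partial sums of independent centered Bernoulli$(r)$ variables, with $r$ in a fixed compact subset of $(0,1)$. Let $f$ be nondecreasing with $0\le f(i)\le\kappa\ln(i+1)$. For $y,z\ge0$ and $\ell\ge0$,
$$\Pr\big(W_i\le y+f(i)\ \ \forall i\le\ell,\quad y+f(\ell)-W_\ell\in[z,z+1)\big)\le\frac{C(1+y)(1+z)}{(1+\ell)^{3/2}}.$$

**Lemma 5.** $\Phi_N(\infty)\ge c\,\psi(N)$.

**Lemma 6.** Under Assumption 1, the code (2) satisfies $\sum_ja^{-j}Z_j\le C\psi(N)$.

**Lemma 7.** Under Assumption 1, $D_{\rm sep}(N)=\Theta(N^{-\gamma/2}a^{-RN})$.

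Lemmas 2 and 3 give $\sum_{j\le k}a^{-j}Z_j\ge\Phi_N(k)$, while $Z_j=1\ge x_N(j)$ for $j>k$. This proves (4), and averaging extends it to random $G$. Equality follows from Lemma 3, since $x_N(j)=1$ for $j>b_N^*$.

The lower bound on $D_{\rm lin}$ follows from Lemma 1, (4) and Lemma 5. The upper bound follows from Lemmas 1 and 6. Lemma 7 completes the proof. ∎

### A. Proof of Lemma 2

We examine the erasure status of the positions adaptively and skip those that cannot matter. This device is familiar from decision tree inequalities [14].

Let $F_j$ be the span of the unit vectors $e_j,\dots,e_k$, with $F_{k+1}=\{0\}$. Let $A$ be the set of positions examined so far and found received. Before treating digit $j$, we maintain two properties:

1. The columns in $A$, restricted to rows $j+1,\dots,k$, are linearly independent.
2. If $w\in F_{j+1}$ and $(wG)_A=0$, then $wG$ vanishes at every unexamined position.

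Both hold for $j=k$ and $A=\emptyset$. By property 1, there is $v\in e_j+F_{j+1}$ with $(vG)_A=0$. Every $w\in F_j$ with $(wG)_A=0$ then has the form $\alpha v+w'$, with $w'$ as in property 2.

Examine the unexamined positions in the support of $vG$ one at a time. Stop when one is found received or none is left.

Suppose none is left. Then $vG$ vanishes on $A$ and at all unexamined positions, so $(vG)_S=0$ and $\mathcal E_j$ occurs. We give up digit $j$. Both properties persist.

Suppose position $i$ is found received, and add it to $A$. Since $((\alpha v+w')G)_i=\alpha(vG)_i$, vanishing on the enlarged set forces $\alpha=0$. Hence $\mathcal E_j$ does not occur, and property 2 persists. Property 1 persists because $v$ annihilates the old columns but not column $i$.

Each examination concerns a new position chosen from the past outcomes. The examinations are therefore independent trials with success probability $p$, and there are at most $N$ of them. ∎

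### B. Proof of Lemma 3

Induction in (3) shows that $x_n(j)$ is nondecreasing in $j$, nonincreasing in $n$, and equal to $1$ for $j>n$. Thus $b_n^*$ is nondecreasing and at most $n$. From (3),
$$\Phi_n(j)\le a^{-j}+\Phi_n(j-1),\qquad \Phi_n(j)\le\epsilon\,\Phi_{n-1}(j)+p\,\Phi_{n-1}(j-1),$$
where the second inequality requires $n\ge1$. The first is an equality when $j>b_n^*$, and the second is an equality when $j\le b_n^*$.

The right sides correspond to the two moves. By induction on $n+j$, the least cost with $n$ trials and $j$ digits left is $\Phi_n(j)$. An optimal policy spends a trial exactly when $j\le b_n^*$.

Now treat the entries $G_{jn}$ with $j\le b_n^*$ as indeterminates, and set the other entries to zero. The product of all minors that are not identically zero has degree at most $N4^N<Q$. Some choice of entries in $\mathbb F_Q$ therefore makes all these minors nonzero. The rank of any submatrix is then the size of a maximum matching in its support.

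Run the optimal policy, examining position $n$ when $n$ trials remain. Each success matches the current digit to a received position that contains it. When digit $j$ is given up, every position containing any of the digits $j,\dots,k$ has been examined, and the received ones are already matched.

By induction, after digit $j$ the matching is maximum for rows $j,\dots,k$ and columns $S$. Adding row $j$ thus fails to increase the rank exactly when digit $j$ is given up. This failure is the event $\mathcal E_j$. ∎

### C. Proof of Lemma 4

Estimates of this kind are standard [13], [15]. We include a short proof.

Let $\tau$ be the first $i$ with $W_i>y+\kappa\ln(i+1)$. Both $\mathbf 1\{\tau>n\}$ and the negative part $W_n^-$ are decreasing functions of the steps. Harris's inequality and optional stopping give
$$c\sqrt n\,\Pr(\tau>n)\le\mathsf E[W_n^-;\tau>n]\le\mathsf E W_{\tau\wedge n}^-=\mathsf E W_{\tau\wedge n}^+\le y+1+\kappa\,\mathsf E\ln(1+\tau\wedge n).$$
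It follows that $\Pr(\tau>n)\le C(1+y)n^{-1/2}\ln(n+2)$, and hence
$$\mathsf E\ln(1+\tau)\le\sum_{n\ge0}\frac{\Pr(\tau>n)}{n+1}\le C(1+y).$$
Substituting this back yields
$$\Pr(\tau>n)\le C(1+y)/\sqrt n.\tag{5}$$

We may assume $\ell\ge3$. Put $n=\lfloor\ell/3\rfloor$. The event in the lemma implies $\tau>n$, which is a condition on the first $n$ steps. Since $f$ is nondecreasing, it also implies $W_{\ell-i}-W_\ell\le z+1$ for $i\le n$. By (5), applied to the last $n$ steps reversed and negated, this has probability at most $C(1+z)/\sqrt n$.

Given these two groups of steps, the sum of the middle steps must lie in an interval of length one. This has probability at most $C/\sqrt n$. Multiplying the three bounds proves the lemma. ∎

### D. Proof of Lemma 5

We may assume that $N$ is large. Let $k=\lfloor RN+\kappa\ln N\rfloor+1$ and $r=(k-1)/N$. Then $\theta(r)\ge\theta/2$, and Taylor expansion at $R$ gives
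$$E_{\rm sp}(r)=r\ln a-\frac{3\ln N}{2N}+O(1/N).\tag{6}$$
Let $T_i$ count the successes in the first $i$ trials, and define
$$\mathcal A=\{T_i\ge ri\ \ \forall i\le N,\quad T_N=k-1\},\qquad \mathsf P^*=\mathsf P_r(\,\cdot\mid\mathcal A).$$
Every sequence with $T_N=k-1$ has a cyclic shift in $\mathcal A$, obtained by starting at a minimum of $T_i-ri$. Hence $\mathsf P_r(\mathcal A)\ge\mathsf P_r(T_N=k-1)/N\ge cN^{-3/2}$.

Let $s$ be a prefix of length $i$ with $m$ successes and $\mathsf P^*(s)>0$. Then $y=m-ri\ge0$. Lemma 4, applied to the negated remaining steps with $f=0$ and $z=0$, gives
$$\mathsf P^*(s)\le C\,\mathsf P_r(s)(1+y)\Big(\frac N{N-i+1}\Big)^{3/2}.$$
By (1) and (6), $\mathsf P_r(s)\le C\,\mathsf P_p(s)\,a^mN^{-3i/(2N)}e^{-\theta y/2}$. Therefore
$$\mathsf P^*(s)\le C\,a^m\mathsf P_p(s)\Big(\frac{N^{(N-i)/N}}{N-i+1}\Big)^{3/2}\le C\,a^m\mathsf P_p(s),\tag{7}$$
because $N^t\le1+tN$ for $0\le t\le1$.

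Fix an optimal policy, and consider the prefixes $s$ after which it first gives up a digit. They describe disjoint events. They cover $\mathcal A$, because $k-1$ successes cannot settle $k$ digits. If $s$ has $m(s)$ successes, this first give-up costs $a^{m(s)-k}$. By (7),
$$\Phi_N(k)\ge a^{-k}\sum_sa^{m(s)}\mathsf P_p(s)\ge ca^{-k}\sum_s\mathsf P^*(s)=ca^{-k}\ge c'\psi(N).\qquad∎$$

### E. Proof of Lemma 6

The digits $j>b_N$ contribute at most $Ca^{-\beta(N)}\le C\psi(N)$.

Fix $j\le b_N$. Choose $n$ with $b_n<j\le b_{n+1}$, and put $\ell=N-n$. Let $T_i$ count the received positions among $n+1,\dots,n+i$, and set
$$W_i=T_i-Ri,\qquad f(i)=\kappa\ln\frac{n+i+1}{n+1},\qquad H=\max_{0\le i\le\ell}\,(W_i-f(i)).$$

If $\mathcal E_j$ occurs, then for each $1\le i\le\ell$ some vector $(1,v_{j+1},\dots,v_{b_{n+i}})$ annihilates those $T_i$ received columns. There are $Q^{b_{n+i}-j}$ candidates, and each does so with probability $Q^{-T_i}$. Since $j>\beta(n)$, we have $b_{n+i}-j\le Ri+f(i)$. Together with the trivial bound for $i=0$, this gives
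$$\Pr(\mathcal E_j\mid S)\le Q^{-H}.$$
By (1),
$$Z_j\le a^{-R\ell}e^{\theta f(\ell)}\,\mathsf E_R\big[e^{\theta(W_\ell-f(\ell))}Q^{-H}\big].$$
Split the expectation according to $y=\lceil H\rceil$ and $z=\lfloor y+f(\ell)-W_\ell\rfloor$. Lemma 4 bounds it by
$$C\ell^{-3/2}\sum_{y,z\ge0}(1+y)(1+z)\,e^{\theta(y-z)}Q^{1-y}\le C'\ell^{-3/2},$$
where the series converges because $1<e^\theta<Q$.

Also $a^{-j}\le a^{-\beta(n)}=a^{-\beta(N)+R\ell+f(\ell)}$. Using $\lambda\kappa=3/2$ and $(n+1)+\ell=N+1$, we obtain
$$a^{-j}Z_j\le Ca^{-\beta(N)}e^{\lambda f(\ell)}\ell^{-3/2}=Ca^{-\beta(N)}\Big(\frac1{n+1}+\frac1{N-n}\Big)^{3/2}.$$
Each $n$ corresponds to a bounded number of digits $j$. The sum of the last factor over $0\le n<N$ is bounded uniformly in $N$, which proves the lemma. ∎

### F. Proof of Lemma 7

The channel estimates in this proof go back to Elias [16].

Let $P_e$ be the average block error probability. Because of the random permutation, the error event is independent of $g$. Given an error, the output is uniform on the other $M-1$ points. It then lies within a given distance of $g$ with probability at most twice the volume of a ball of that radius. So $D\ge cP_e$. A volume bound also gives $D\ge cM^{-2/d}$.

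Put $k=\lfloor RN+(\ln N)/(2\lambda)\rfloor$. Since $\theta/\lambda=1-\gamma$, the two quantities
$$a^{-k}\qquad\text{and}\qquad N^{-1/2}a^{-RN}e^{\theta(k-RN)}$$
are both of order $N^{-\gamma/2}a^{-RN}$.

If $M<2Q^k$, then $D\ge ca^{-k}$. If $M\ge2Q^k$, at most half of the messages are decoded correctly when $|S|=k$. Then $P_e\ge\frac12\Pr(|S|=k)$, which has the order of the second quantity by (1) and Stirling's formula.

For the upper bound, send the first $k$ digits with a uniformly random linear block code. By (1), its mean error probability is at most
$$\mathsf E\min\{1,Q^{k-|S|}\}\le CN^{-1/2}a^{-RN}e^{\theta(k-RN)}\sum_{i\in\mathbb Z}e^{\theta i}\min\{1,Q^{-i}\}.$$
The series converges under Assumption 1, and the distortion is at most $Ca^{-k}+P_e$. ∎

## V. Allocation of Channel Uses

### A. Allocation across importance classes

Lemma 2 does not involve the weights, so it also applies to general protection requirements.

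Let class $l=1,\dots,L$ contain $k_l=\lfloor r_lN\rfloor$ digits, where $r_l>0$ and class $L$ is the most important. Let $P_l$ be the probability that the received word fails to determine all digits of classes $l,\dots,L$. Exponents $0<E_1\le\dots\le E_L$ are achievable if some sequence of linear codes has $P_l\le e^{-NE_l+o(N)}$ for every $l$.

Form the lower convex envelope of $(0,0)$ and the points $(r_1+\dots+r_l,E_l)$. Let $\sigma_l$ be its slope on the $l$-th interval.

**Theorem 3.** Achievable exponents satisfy
$$\sum_{l=1}^L\frac{r_l}{R(\sigma_l)}\le1.\tag{8}$$
If $R(\sigma_L)\ge R_{\rm cr}$, condition (8) is also sufficient.

*Proof.* Suppose (8) fails. Choose $q_l\in(R(\sigma_l),p)$ with $\sum_lr_l/q_l>1$. Since $E_{\rm sp}(q_l)/q_l<\sigma_l$ and $\sum_{i\le l}r_i\sigma_i\le E_l$, there is $\delta>0$ such that
$$\sum_{i\le l}r_iE_{\rm sp}(q_i)/q_i\le E_l-2\delta\qquad\text{for all }l.$$

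Run the policy of Lemma 2, starting from class 1, until its first give-up. Change the success probability to $q_l$ while it works on class $l$. We can generate this experiment from independent geometric waiting times, one for each digit.

A digit of class $l$ needs $1/q_l$ trials on average. It adds $E_{\rm sp}(q_l)/q_l$ on average to the log-likelihood ratio against the true channel. An unfinished digit adds at most its finished contribution plus $\ln(p/q_l)$. By the law of large numbers, the following hold with probability tending to one:

- The waiting times sum to more than $N$, so a give-up occurs.
- For every $l$, the log-likelihood ratio stays below $N(E_l-\delta)$ throughout class $l$.

For large $N$ and some $l$, both statements hold and the first give-up is in class $l$ with probability at least $1/(2L)$. Returning to the true channel gives $P_l\ge e^{-N(E_l-\delta)}/(2L)$. The exponents are therefore not achievable.

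For sufficiency, merge the classes on each straight segment of the envelope and give them their largest exponent. This leaves (8) unchanged and makes $E_l=\sum_{i\le l}r_i\sigma_i$. Use $L$ blocks of lengths $n_l=\lfloor Nr_l/R(\sigma_l)\rfloor$. Block $l$ carries independent uniform linear combinations of classes $l,\dots,L$. Let $T_l$ be the number of its received symbols.

Consider the event that $(vG)_S=0$ for a vector $v$ whose most important nonzero class is $l$. For each $i\le l$, a union bound over classes $i,\dots,l$, using only blocks $i,\dots,l$, bounds its conditional probability by
$$\min\big\{1,\ Q^{\sum_{h=i}^l(k_h-T_h)}\big\}.$$
Put $\theta_0=0$ and $\theta_i=\theta(R(\sigma_i))$. The weights $(\theta_i-\theta_{i-1})/\ln Q$ are nonnegative and sum to at most one. Taking the weighted geometric mean of the bounds gives $\prod_{h\le l}e^{\theta_h(k_h-T_h)}$. By (1), its expectation is at most
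$$C\exp\Big(-\sum_{h\le l}n_hE_{\rm sp}(R(\sigma_h))\Big)\le C'e^{-NE_l}.$$
Summing over classes $l,\dots,L$ bounds $P_l$ as required. ∎

### B. Allocation across iterations

We return to FL under Assumption 1, and first make the code (2) unbiased. Scale each gradient component into $[0,1-1/Q]$. Before encoding, add an independent shared dither that is uniform on $[0,1/Q)$.

The number $h=\lceil J/d\rceil-1$ of digits recovered per component is independent of the dither. For $h\ge1$, the midpoint of the recovered cell minus the dither has mean $g$, and its error per component is at most $Q^{-h}$. Divide this estimate by $\Pr(h\ge1)$, and output zero when $h=0$. The result is unbiased. Since $\Pr(h=0)\le\mathsf EQ^{-2h}\le C\psi(N)$, its distortion is at most $C'\psi(N)$ for large $N$.

Let the loss be $\mu$-strongly convex and the gradient components bounded. Suppose the average of the $K$ selected gradients is unbiased with second moment at most $\sigma_g^2$, and that users have independent channels and seeds. Take step size $\eta<1/(2\mu)$ and put $\omega=1-2\mu\eta$. Expanding $\|w_t-w^*\|^2$ at each step and using strong convexity gives
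$$\mathsf E\|w_T-w^*\|^2\le\omega^T\|w_0-w^*\|^2+\eta^2\sum_{t=1}^T\omega^{T-t}\Big(\sigma_g^2+\frac{C\psi(N_t)}K\Big),$$
where $C$ now includes the model dimension and the gradient range.

Suppose $\sum_tN_t\le TN_{\rm ave}$. Since $\ln\psi$ is convex and decreasing, the inequality of arithmetic and geometric means gives
$$\sum_t\omega^{T-t}\psi(N_t)\ge T\omega^{(T-1)/2}\psi(N_{\rm ave}).$$
The schedule
$$N_t=\Big\lfloor N_{\rm ave}+\Big(t-\frac{T+1}2\Big)\frac{\ln(1/\omega)}{R\ln a}\Big\rfloor$$
equalizes the terms $\omega^{T-t}a^{-RN_t}$ up to a constant factor. Whenever $N_1\ge N_{\rm ave}/2$, it meets this lower bound within a factor independent of $T$. The same rateless code serves all iterations.

## VI. Conclusion

We reduced linear UEP on erasure channels to an exactly solvable retransmission game. Above the critical rate, its solution gives the least distortion up to a constant factor and the error exponent region for any number of classes. The best linear code improves on separation by the factor $\Theta(N^\gamma)$, and a staircase code with a logarithmic correction attains this improvement.

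Two cases on the BEC are not settled here. The first is a matching converse for nonlinear encoders. The second is the exact order at or below the critical rate, which includes componentwise coding ($d=1$). Our lower bounds remain valid there, but we do not claim that they are tight.
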